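# Global Convergence of IRLS for Low-Rank Recovery at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex iteratively reweighted least squares (IRLS) methods have been observed to recover a rank-$r$ matrix from barely more than its $r(d_1+d_2-r)$ degrees of freedom. Their known convergence rates are local. The global rates known for nuclear norm IRLS require a null space property, which for square Gaussian problems takes at least about three times as many measurements. We close this gap for an IRLS method with an explicit log-determinant-type penalty. For every $\delta>0$, it recovers any fixed rank-$r$ matrix with high probability from $m\ge(1+\delta)r(d_1+d_2-r)$ Gaussian measurements, in the regime $m\ll d_1d_2$. The method starts from least squares, needs no rank estimate, is stable under adversarial noise, and converges at a linear rate that does not depend on the condition number. With harmonic-mean weights, both the local rate and the size of its basin are dimension-free. These results follow from a landscape theorem: down to the information-theoretic limit, the objective has a valley without traps that leads from zero to the ground truth.

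## 1 Introduction

A matrix $X_\star\in\mathbb R^{d_1\times d_2}$ of rank $r$ has $r(d_1+d_2-r)$ degrees of freedom, and fewer generic linear measurements $\mathbf y=\mathcal A(X_\star)\in\mathbb R^m$ cannot determine it. The convex estimator

$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=\mathbf y\tag{1}$$

needs a constant multiple of this number. For Gaussian measurements of square matrices of low rank, the multiple is three (Donoho et al., 2013; Amelunxen et al., 2014). When measurements are scarce, this factor is a main reason to use nonconvex rank surrogates.

IRLS minimizes such surrogates through a sequence of problems

$$X^{(k+1)}=\arg\min_Z\ \langle Z,W^{(k)}(Z)\rangle\quad\text{subject to}\quad\mathcal A(Z)=\mathbf y,\tag{2}$$

where the weight operator $W^{(k)}$ is built from the singular value decomposition of $X^{(k)}$. In experiments, nonconvex IRLS succeeds at oversampling factors close to one (Kümmerle and Sigl, 2018).

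The existing theory does not explain this. For nonconvex surrogates, the known rates hold only near $X_\star$. For the nuclear norm, Kümmerle, Masak and Stöger (2026) recently proved a global linear rate and, for harmonic-mean weights, a dimension-free local rate. They assume a null space property (NSP), which implies that (1) succeeds and so cannot hold below its phase transition. They leave open nonconvex objectives, settings without the NSP, Frobenius-tail smoothing rules, and dimension-free basins.

The underlying question is whether a reweighting method can be globally convergent with essentially the smallest possible number of measurements. We show that it can. Our contributions are the following.

- **Global Convergence at the Information-Theoretic Limit.** Theorem 1 gives a global linear rate from $(1+\delta)r(d_1+d_2-r)$ Gaussian measurements. It covers all aspect ratios, all spectra, and both one-sided and harmonic-mean weights. Theorem 2 adds stability under arbitrary noise.
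- **A Dimension-Free Rate in a Dimension-Free Basin.** With the same number of measurements, harmonic-mean weights allow a constant contraction factor once the Frobenius error bound is a small multiple of $\sigma_r(X_\star)$ (Theorem 3).
- **A Landscape Theorem.** Theorem 4 replaces the NSP. At every scale, the nonconvex objective has a neighborhood that is enclosed by an energy barrier and contains no traps. These neighborhoods overlap and connect $0$ to $X_\star$.

**Table 1.** Convergence results for low-rank IRLS. Oversampling is $m/(r(d_1+d_2-r))$ for square Gaussian problems with $r\ll d$.

| Reference | Surrogate | Global guarantee | Local result |
|---|---|---|---|
| Fornasier et al. (2011); Mohan and Fazel (2012) | nuclear norm | convergence; needs oversampling $\ge3-o(1)$ | no rate |
| Kümmerle and Sigl (2018) | Schatten quasi-norm | no rate | superlinear |
| Kümmerle, Masak and Stöger (2026) | nuclear norm | linear rate; needs oversampling $\ge3-o(1)$ | dimension-free rate; basin $O(\sigma_r/\sqrt d)$ |
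| **This paper** (Gaussian $\mathcal A$, fixed $X_\star$) | log-det type | **linear rate at oversampling $1+\delta$** | **dimension-free rate; basin $c\,\sigma_r$** |

**Outline.** Section 2 reviews related work, Section 3 defines the algorithm, and Section 4 states the results. Section 5 lists limitations. The main proofs are in Appendix A, and two elementary verifications are in Appendix B.

**Notation.** We set

$$d=\min(d_1,d_2),\qquad n=d_1+d_2,\qquad p=\frac m{d_1d_2},\qquad\rho=\frac mn.$$

The spectral norm is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm of a vector. We use the normalized quantities

$$\langle A,B\rangle=\frac{\operatorname{tr}(A^\top B)}\rho,\qquad\|A\|_2=\frac{\|A\|_F}{\sqrt\rho},\qquad\|A\|_1=\frac{\|A\|_*}\rho,\qquad\|A\|_+=\|A\|_2+\|A\|_1.$$

Gradients, adjoints and distances refer to this inner product. Scalar functions act on rectangular matrices through their singular values. A $d_1\times d_2$ matrix is *standard* if its entries are independent $\mathcal N(0,1/n)$ variables.

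## 2 Related Work

**Low-Rank Matrix Recovery.** Factorized gradient methods can attain the optimal order of measurements, but with large constants (Stöger and Zhu, 2024; Li and Huang, 2026). The sharp constant has been studied mainly for approximate message passing (AMP). Schülke et al. (2016) derived phase diagrams by the replica method. Romanov and Gavish (2018) combined AMP with the optimal singular value shrinker of Shabalin and Nobel (2013) and Gavish and Donoho (2017). They predicted and observed a transition near $r(d_1+d_2)$. State evolution for such nonseparable iterations is rigorous for a fixed number of steps (Berthier et al., 2020). Our penalty is derived from the same shrinker. State evolution does not apply to IRLS, however, because IRLS has no Onsager correction.

**Low-Rank IRLS.** Fornasier et al. (2011) and Mohan and Fazel (2012) extended the sparse recovery method of Daubechies et al. (2010) to matrices. Kümmerle and Sigl (2018) and Kümmerle and Mayrink Verdun (2021) proved local superlinear rates for nonconvex two-sided variants. Cheng et al. (2026) track nuclear norm IRLS in multi-output regression. The closest work is that of Kümmerle, Masak and Stöger (2026), whose majorization theorem we use in Proposition 1.

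**Landscapes around AMP Iterates.** We use an AMP-type iteration only as a proof device, as Bayati and Montanari (2012) did for the Lasso, together with the conditioning technique of Bolthausen (2014). Celentano et al. (2023) proved local convexity of a TAP free energy. The idea of applying a Gaussian comparison inequality after conditioning on the AMP iterates is due to Celentano (2022), and our Lemma 5 is a regression counterpart of it. For sparse vectors, Sakata and Xu (2018) and Sakata and Obuchi (2021) studied stability and continuation of nonconvex penalties by methods of statistical physics.

## 3 The Algorithm and Its Majorization Properties

### 3.1 A Log-Determinant-Type Surrogate

Let $\alpha_j=d_j/n$ and $\theta=\sqrt{\alpha_1}+\sqrt{\alpha_2}\in[1,\sqrt2]$. Define

$$R(L)=\frac1\rho\sum_{i=1}^d\varphi(\sigma_i(L)),\qquad\varphi(0)=0,\qquad\varphi'(\xi)=\frac12\sum_{j=1}^2\Big(\sqrt{\xi^2+4\alpha_j}-\xi\Big).\tag{3}$$

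Then $\varphi'(0)=\theta$, $0<\varphi'(\xi)\le\min(\theta,1/\xi)$ and $-1\le\varphi''<0$. The penalty behaves like $\theta\xi$ near zero and like $\log\xi$ at infinity.

A sum of an even convex function over the singular values is convex (Lewis, 1995). Hence $R+\frac12\|\cdot\|_2^2$ is convex, and we put $\partial R(L)=\partial(R+\frac12\|\cdot\|_2^2)(L)-L$.

For $0<\kappa<1$, let $\eta_\kappa(\sigma)$ be zero if $\sigma\le\kappa\theta$, and the solution $\xi$ of $\xi+\kappa\varphi'(\xi)=\sigma$ otherwise. Then $L=\eta_\kappa(Y)$ is the unique minimizer of $\kappa R(L)+\frac12\|Y-L\|_2^2$. It is characterized by $Y-L\in\kappa\,\partial R(L)$.

For a scale $\tau$ and a smoothing parameter $0<\varepsilon<\tau$, the smoothed surrogate is

$$\mathcal J_{\tau,\varepsilon}(X)=\min_L\Big\{\tau R(L/\tau)+\frac{\|X-L\|_2^2}{2\varepsilon}\Big\}=\frac1\rho\sum_ij(\sigma_i(X)).$$

The minimum is attained at $L=\tau\eta_{\varepsilon/\tau}(X/\tau)$, and $\nabla\mathcal J_{\tau,\varepsilon}(X)=(X-L)/\varepsilon$. The scalar weight $w(\sigma)=j'(\sigma)/\sigma$ equals $1/\varepsilon$ on $[0,\varepsilon\theta]$ and decreases afterwards.

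### 3.2 Weight Operators

**Definition 1 (Admissible Weight Operators).** A self-adjoint operator $W$ with $0\prec W\preceq\varepsilon^{-1}\mathrm{Id}$ is *admissible* for $\mathcal J=\mathcal J_{\tau,\varepsilon}$ at $X$ if

$$Q(Z\mid X):=\mathcal J(X)+\langle\nabla\mathcal J(X),Z-X\rangle+\tfrac12\langle Z-X,W(Z-X)\rangle\ge\mathcal J(Z)\quad\text{for all }Z.$$

**Proposition 1.** Let $X=U\operatorname{diag}(\sigma)V^\top$ be a full singular value decomposition, with $\sigma$ padded by zeros. The operator $W(Z)=U[\mathsf H\circ(U^\top ZV)]V^\top$ is admissible for the one-sided cores $\mathsf H_{ij}=w(\sigma_i)$ and $\mathsf H_{ij}=w(\sigma_j)$, for their average, and for the harmonic-mean core

$$\mathsf H_{ij}=\frac{2\theta}{\max(\sigma_i,\varepsilon\theta)+\max(\sigma_j,\varepsilon\theta)}.\tag{4}$$

The proof is in Appendix B.1. For the first three cores, $W(X)=\nabla\mathcal J(X)$, so minimizing $Q$ means minimizing $\langle Z,W(Z)\rangle$ as in (2). For (4), it is a weighted least squares problem centered at $X-W^{-1}\nabla\mathcal J(X)$.

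### 3.3 The Iteration and Its Smoothing Parameter

Fix $\beta<1$ close to one and $\nu>0$ small. Let $\mathbf u_1$ be the first standard basis vector of $\mathbb R^m$, and set

$$\lambda=\beta/\sqrt p,\qquad\mathcal C_\tau=\{Z:\mathcal A(Z)=\mathbf y-\nu\tau\mathbf u_1\}.$$

> **Algorithm 1 (IRLS with Scale Continuation).**
>
> **Input:** $\mathcal A$, $\mathbf y$, and scales $\tau_0\ge\tau_1\ge\dots>0$.
>
> Let $X^{(0)}$ be the least-norm element of $\mathcal C_{\tau_0}$, and let $L^{(0)}=0$. For $k=0,1,2,\dots$:
>
> 1. Update the smoothing parameter: $\varepsilon_k=\|X^{(k)}-L^{(k)}\|_2/\lambda$.
> 2. Choose a weight operator that is admissible for $\mathcal J_{\tau_k,\varepsilon_k}$ at $X^{(k)}$.
> 3. Solve the weighted least squares problem: $X^{(k+1)}=\arg\min\{Q(Z\mid X^{(k)}):Z\in\mathcal C_{\tau_{k+1}}\}$.
> 4. Set $L^{(k+1)}=\tau_k\,\eta_{\varepsilon_k/\tau_k}(X^{(k+1)}/\tau_k)$.

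The matrix $L^{(k)}$ is the low-rank part of $X^{(k)}$ and is used only in Step 1. That step is therefore a Frobenius-tail rule which needs no rank estimate. The vanishing offset $\nu\tau_k$ in the first measurement keeps $\varepsilon_k$ from collapsing relative to $\tau_k$.

## 4 Linear Convergence at the Information-Theoretic Limit

### 4.1 Preliminaries

Let $\mathcal A(X)_i=\langle A_i,X\rangle$ with independent standard matrices $A_1,\dots,A_m$, so that $\mathbb E|\mathcal A(X)|^2=\|X\|_2^2$. Let $X_\star$ be a fixed matrix of rank $r\ge1$.

If $m<r(n-r)$, then almost surely $\mathcal A$ maps the tangent space of the rank-$r$ manifold at $X_\star$ onto $\mathbb R^m$. By the implicit function theorem, a continuum of rank-$r$ matrices then has the same measurements as $X_\star$. So $r(n-r)$ measurements are necessary.

For every $\delta\in(0,1]$ there are positive constants $\beta,\nu,p_0,\vartheta,c,C_\star$, depending only on $\delta$, such that the following four theorems hold whenever

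$$(1+\delta)\,r(d_1+d_2-r)\le m\le p_0\,d_1d_2.\tag{5}$$

They hold on a common event of probability at least $1-e^{-cn}$. Surplus measurements can be discarded, so the upper bound in (5) only requires $r/d$ to be small in terms of $\delta$.

### 4.2 Global Linear Convergence

**Theorem 1 (Global Linear Rate at the Information-Theoretic Limit).** Let $\mathbf y=\mathcal A(X_\star)$ and $\tau_k=C_\star|\mathbf y|(1-\vartheta p)^k$. For any admissible weight operators, Algorithm 1 is well defined and

$$\|X^{(k)}-X_\star\|_F\le4C_\star\Big(1-\vartheta\frac m{d_1d_2}\Big)^k\|X_\star\|_F\qquad\text{for all }k\ge0.$$

Thus $O_\delta((d/r)\log(1/\epsilon))$ iterations give relative error $\epsilon$. No assumption is made on the singular values of $X_\star$. Theorem 1 is the noiseless case of the next result.

**Theorem 2 (Linear Decay to the Noise Floor).** Let $\mathbf y=\mathcal A(X_\star)+\mathbf e$, where $\mathbf e$ is arbitrary and may depend on $\mathcal A$. Suppose that $\tau_0\ge C_\star|\mathbf y|$ and that, for all $k$,

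$$\tau_k\ge C_\star|\mathbf e|,\qquad(1-\vartheta p)\tau_k\le\tau_{k+1}\le\tau_k.\tag{6}$$

For any admissible weight operators, Algorithm 1 is well defined and $\|X^{(k)}-X_\star\|_2\le2\tau_k$ for all $k$.

This also covers a fixed, approximately low-rank matrix $X$. Take $X_\star$ to be its best rank-$r$ approximation and $\mathbf e=\mathcal A(X-X_\star)$. With high probability, the error floor is then $O_\delta(\|X-X_\star\|_F)$ in Frobenius norm.

### 4.3 Fast Local Rate with Harmonic-Mean Weights

**Theorem 3 (Dimension-Free Rate and Basin).** Suppose that Algorithm 1 uses the core (4). At every $k$ with $\sqrt\rho\,\tau_k\le\sigma_r(X_\star)/C_\star$, the factor $1-\vartheta p$ in (6) may be replaced by $1-\vartheta$, and Theorem 2 remains true.

The Frobenius error bound of Theorem 2 is $2\sqrt\rho\,\tau_k$, so the fast phase begins at a constant multiple of $\sigma_r(X_\star)$. In the noiseless case, a schedule that switches at this point reaches relative error $\epsilon$ after

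$$O_\delta\Big(\frac{d_1d_2}m\log\frac{2\|X_\star\|_F}{\sigma_r(X_\star)}+\log\frac1\epsilon\Big)$$

iterations.

### 4.4 The Landscape

Algorithm 1 is a majorization-minimization method for

$$F_\tau(L)=R(L/\tau)+\frac\lambda\tau\operatorname{dist}(L,\mathcal C_\tau).$$

This is a nonconvex matrix analogue of the square-root Lasso (Belloni et al., 2011).

**Theorem 4 (A Valley from Zero to the Ground Truth).** There are $\zeta,\Delta\in(0,1/8)$, depending only on $\delta$, and matrices $\bar L_\tau$ of rank at most $r$ with $\|\bar L_\tau-X_\star\|_2\le\tau$, for which the following holds. Let

$$\mathcal B_\tau=\{L:\|L-\bar L_\tau\|_+\le\zeta\tau\},\qquad f_\tau=\min_{\mathcal B_\tau}F_\tau,$$

and let $\mathcal B_\tau^{1/2}$ be the concentric ball of half the radius. For every $\mathbf e$ and every positive $\tau\ge C_\star|\mathbf e|$:

- **(a) Barrier.** $F_\tau\ge f_\tau+2\Delta$ on $\mathcal B_\tau\setminus\mathcal B_\tau^{1/2}$, and $F_\tau(\bar L_\tau)\le f_\tau+\Delta/100$.
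- **(b) No traps.** If $L\in\mathcal B_\tau$ and $\tau\operatorname{dist}(0,\partial F_\tau(L))\le\Delta$, then $F_\tau(L)\le f_\tau+\Delta/4$.
- **(c) Overlap.** $\mathcal B_{\tau'}^{1/2}\subset\mathcal B_\tau$ whenever $1-\vartheta\le\tau'/\tau\le(1-\vartheta)^{-1}$.
- **(d) Entry.** If $\tau\ge C_\star|\mathbf y|$, then $0\in\mathcal B_\tau$ and $F_\tau(0)\le f_\tau+\Delta$.
- **(e) Residual.** $\Delta\le(\lambda/\tau)\operatorname{dist}(L,\mathcal C_\tau)\le2$ on $\mathcal B_\tau$.
- **(f) Growth at small scales.** If $\sigma_r(X_\star)\ge C_\star\tau$, then $\|L-\bar L_\tau\|_2^2/\tau^2\le F_\tau(L)-f_\tau+\Delta/100$ on $\mathcal B_\tau$.

By (a), an IRLS step cannot leave the valley, because majorization controls the objective along the entire step. By (b), the iteration cannot stall above the valley floor. By (c) and (d), it can follow the valley from the least squares start to $X_\star$.

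## 5 Conclusion

A reweighted least squares method can converge globally with $(1+\delta)$ times the minimal number of Gaussian measurements. The reason is a property of the objective, so the global guarantee holds for every admissible majorizer.

The results have several limits. They concern a fixed ground truth, Gaussian measurements and small $r/d$. The constants come from continuity arguments and are not explicit. The global rate contains the factor $m/(d_1d_2)$. We do not know whether the offset in $\mathcal C_\tau$ is needed, or whether the plain log-determinant reaches the same threshold as (3). Extending Theorem 4 to rank-one measurements and to matrix completion would be natural next steps.

## A Proofs of Main Results

We first compute the effect of $\eta_\kappa$ on a low-rank matrix in Gaussian noise (A.1–A.3). We then construct $\bar L_\tau$ while revealing only $O(r)$ rows and columns of a rotated $\mathcal A$ (A.4). Gordon's inequality, applied to the rest of $\mathcal A$, gives local convexity and Theorem 4 (A.5). The convergence proofs are then deterministic (A.6).

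### A.1 Conventions and Scalar Estimates

Put $\delta_0=\delta/12$. For small $p_0$, condition (5) gives

$$r/\rho\le1-4\delta_0,\qquad r/n\le p_0/2.$$

In particular, $\rho\ge1$, and $n\to\infty$ as $p_0\to0$.

Constants are chosen in the order

$$\delta,\quad1-\kappa_1,\quad\nu,\quad1-\beta,\quad\zeta,\quad\iota,\quad(p_0,\vartheta,1/C_\star),$$

each sufficiently small in terms of its predecessors. The symbols $o_\beta$, $o_\zeta$ and $o(1)$ denote errors that can be made arbitrarily small by the choices starting at $\beta$, $\zeta$ and $\iota$, respectively. They are uniform in the dimensions, in $X_\star$, and in all quantified variables. In A.1–A.5, the constants $c,C$ depend only on $\delta,\kappa_1,\nu,\beta$. "With high probability" means with probability $1-e^{-c'n}$, where $c'>0$ ultimately depends only on $\delta$.

Let $\omega=\alpha_1\alpha_2\le1/4$. For $x\ge0$ with $q=x^2>\sqrt\omega$, define

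$$z=\sqrt{q+1+\omega/q},\qquad S(z)=\frac{1+2\omega/q}z,\qquad g(z)=z-S(z)=\frac{q-\omega/q}z.\tag{7}$$

For smaller $x$, set $z(x)=\theta$, so that $g=0$. Here $S(z)=\int(z-\ell)^{-1}d\mu(\ell)$, where $\mu$ is the symmetrized Marchenko–Pastur law on $[-\theta,\theta]$, including its atom at zero. The function $g$ is the optimal shrinker. Put

$$\chi(z)=S(z)-\frac{1-4\omega}{z^3},\qquad\mathfrak e=x^2-g^2.$$

From now on, $t\in[\nu,\beta\kappa_1]$, $\kappa=t/\beta$ and $\eta=\eta_\kappa$. For a singular value $\sigma\ge0$, set

$$x=\sigma/t,\qquad z=z(x),\qquad\xi=\eta(tz)/t,\qquad u=g(z)-\xi,\qquad\mathfrak m(\sigma,t)=t^2(\mathfrak e+u^2).$$

The quantities $\mathfrak m$ and $\xi S(z)$ are uniformly continuous in $(\arctan\sigma,t,\alpha_1)$.

**Lemma 1.**

1. $0\le\xi\le g(z)$ and $\xi S(z)\le1$. If $z>\theta$, then $\xi^2|S'(z)|\le1$.
2. $\mathfrak m\le(1+\delta_0)t^2$ if $t=\beta\kappa_1$, and also if $\sigma\ge C_\star$.
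3. Whenever $tz\ne\kappa\theta$,
$$\frac{\partial_t\mathfrak m}{2t}=\eta'(tz)u^2+\xi\chi(z)\le\frac{\mathfrak m}{t^2}+o_\beta.$$

The proof is a calculation, given in Appendix B.2.

For a scale $\tau$, let $\sigma_i=\sigma_i(X_\star)/\tau$. We write $\operatorname{av}=\rho^{-1}\sum_{i\le r}$ and consider

$$M(t)=\frac{\nu^2+\operatorname{av}\mathfrak m(\sigma_i,t)}{t^2}.$$

Clearly $M(\nu)\ge1$. Lemma 1 gives $M(\beta\kappa_1)<1$ and $tM'(t)\le-2\nu^2/t^2+o_\beta\le-\nu^2$ almost everywhere. Hence there is a unique $t_\tau\in[\nu,\beta\kappa_1]$ with

$$t_\tau^2=\nu^2+\operatorname{av}\mathfrak m(\sigma_i,t_\tau).\tag{8}$$

It depends uniformly continuously on the vector $(\arctan\sigma_i)_i$ in the maximum norm. By Lemma 1(2),

$$\nu^2/t_\tau^2\ge\delta_0\quad\text{if }\sigma_r(X_\star)\ge C_\star\tau.\tag{9}$$

### A.2 Derivatives of the Shrinker

Extend $\eta$ and $\psi=\mathrm{id}-\eta$ to odd functions. Note that $|\psi|\le\theta$ and that $\psi$ vanishes at infinity. Put $\varpi=\nu(1-\beta)/8$, so that $t\theta\le\kappa\theta-8\varpi$.

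To handle the kink of $\eta$, let $\eta_+$ be the odd $C^1$ function with

$$\eta_+'(\sigma)=\max\Big\{\eta'(\sigma),\ \frac{\min\{1,(2-|\sigma-\kappa\theta|/\varpi)_+\}}{1-\kappa}\Big\},\qquad\sigma\ge0.$$

It vanishes on $[0,\kappa\theta-2\varpi]$ and satisfies $0\le\eta_+-\eta\le4\varpi/(1-\kappa_1)$ on $[0,\infty)$. As $t$ and $\alpha_1$ vary, the functions $\eta_+'$ form a precompact family in $C(\mathbb R\cup\{\infty\})$.

Let $K(Y)$ be the derivative of the matrix function $\eta_+$ at $Y$. It is self-adjoint, with $0\preceq K\preceq(1-\kappa)^{-1}$. Write

$$Y^\sharp=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},$$

with eigenpairs $(\ell_a,\mathbf q_a)$. The Daleckii–Krein formula (Bhatia, 1997) gives

$$\langle H,K(Y)^jH\rangle=\frac1{2\rho}\sum_{a,b}\eta_+^{[1]}(\ell_a,\ell_b)^j\,(\mathbf q_a^\top H^\sharp\mathbf q_b)^2,\qquad j=1,2,\tag{10}$$

where $\eta_+^{[1]}$ is the divided difference. Approximating $\eta$ by odd $C^1$ functions with derivative between $0$ and $\eta_+'$, we obtain

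$$\begin{aligned}\|\eta(Y+H)-\eta(Y)\|_2&\le\max_{0\le s\le1}\|K(Y+sH)H\|_2,\\ \langle\eta(Y+H)-\eta(Y),H\rangle&\le\max_{0\le s\le1}\langle H,K(Y+sH)H\rangle.\end{aligned}\tag{11}$$

Let $\bar r=\lceil\rho\rceil$, and let $\|N\|_{\rm top}$ be the root mean square of the $\bar r$ largest singular values of $N$. This is a unitarily invariant norm, and

$$\|N\|_{\rm top}\le\min(\|N\|,\|N\|_2),\qquad|\langle N,H\rangle|\le2\|N\|_{\rm top}\|H\|_+.$$

On matrices of rank $O(\bar r)$, the norms $\|\cdot\|_{\rm top}$, $\|\cdot\|_2$ and $\|\cdot\|_+$ are equivalent up to constants. Define

$$\mathsf d(Y,Y')=\|(\mathrm i-Y^\sharp)^{-1}-(\mathrm i-Y'^\sharp)^{-1}\|_{\rm top}.$$

The resolvent identity gives

$$\mathsf d(Y,Y')\le2\|Y-Y'\|_{\rm top},\qquad\mathsf d(X+N,X'+N)\le(1+\|N\|)^2\max_i|\arctan\sigma_i-\arctan\sigma_i'|.\tag{12}$$

In the second bound, $X$ and $X'$ have common singular vectors and singular values $\sigma_i$ and $\sigma_i'$.

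Call $Y$ *spiked* if at most $3\bar r$ of its singular values exceed $\kappa\theta-4\varpi$.

**Lemma 2 (Stability).** The map $Y\mapsto\psi(Y)$ is uniformly continuous from $\mathsf d$ to $\|\cdot\|_{\rm top}$. For spiked $Y$ and $\|H\|\le1$, the quantities

$$\langle H,K(Y)H\rangle,\qquad\|K(Y)H\|_2^2,\qquad\langle f(Y),H\rangle$$

are bounded and uniformly continuous in $Y$ with respect to $\mathsf d$. Here $f$ ranges over any precompact family of odd continuous functions that vanish at infinity and on $[0,\kappa\theta-2\varpi]$. The bounds and moduli do not depend on the dimensions.

*Proof.* Polynomials in $(\pm\mathrm i-\ell)^{-1}$ are dense in $C(\mathbb R\cup\{\infty\})$. By telescoping, $Y\mapsto f(Y^\sharp)$ is therefore uniformly continuous from $\mathsf d$ to $\|\cdot\|_{\rm top}$ for each $f$ in this space, uniformly on precompact families. This proves the claim for $\psi$. It also proves the claim for $\langle f(Y),H\rangle$, because there $f(Y)$ has rank at most $3\bar r$.

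Let $\upsilon$ be a continuous even cutoff with values in $[0,1]$, equal to $0$ on $[0,\kappa\theta-4\varpi]$ and to $1$ beyond $\kappa\theta-2\varpi$. The kernels in (10) do not change when multiplied by $\upsilon(\ell)+\upsilon(\ell')-\upsilon(\ell)\upsilon(\ell')$. For spiked $Y$,

$$\rho^{-1}\sum_{a,b}\upsilon(\ell_a)(\mathbf q_a^\top H^\sharp\mathbf q_b)^2\le C.$$

This proves boundedness. It also shows that, with the cutoff factor in place, a uniformly small change of the kernel changes (10) only slightly.

The kernels are continuous on $(\mathbb R\cup\{\infty\})^2$. By the Stone–Weierstrass theorem, it thus suffices to treat $\rho^{-1}\operatorname{tr}\big(f_1(Y^\sharp)H^\sharp f_2(Y^\sharp)H^\sharp\big)$, where $f_1$ or $f_2$ contains the factor $\upsilon$. Replace $Y$ by $Y'$ in one factor at a time. Each replacement changes the product by a matrix of rank at most $12\bar r$ with small $\|\cdot\|_{\rm top}$ norm, whose trace divided by $\rho$ is small. ∎

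### A.3 Denoising along a Gaussian Span

Let $Z_0,\dots,Z_T$ be independent standard matrices, where $T\le2+2r/\iota$. For $\mathbf c\in\mathbb R^{T+1}$ write $Z(\mathbf c)=\sum_jc_jZ_j$. Given $\tau$, $t$ and a unit vector $\mathbf c$, put

$$X=X_\star/\tau,\qquad Y=X+tZ(\mathbf c),\qquad E=\eta(Y)-X=tZ(\mathbf c)-\psi(Y).\tag{13}$$

Also put $b=\operatorname{av}\xi_iS(z_i)$. By Lemma 1, $0\le b\le1-4\delta_0$.

**Lemma 3.** With high probability, the following hold for all $\tau$, all $t$ and all orthonormal $\mathbf c,\mathbf c'$.

1. $\|Z(\mathbf c)\|\le\theta+o(1)$. Hence $\sigma_{r+1}(Y)\le\kappa\theta-7\varpi$, $\operatorname{rank}\eta(Y)\le r$ and $\|E\|\le C$.
2. If $(\arctan\sigma_i)_i$, $t$ and $\mathbf c$ change by $o(1)$, then $E$ changes by $o(1)$ in $\|\cdot\|_+$.
3. $\|E\|_2^2=\operatorname{av}\mathfrak m(\sigma_i,t)+o(1)$, and $(\langle Z_j,E\rangle)_j=tb\,\mathbf c+o(1)$ in Euclidean norm.
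4. For $\Omega=aE/t+hZ(\mathbf c')$ with $a^2+h^2=1$,
$$\langle\Omega,K(Y)\Omega\rangle\le a^2\|E\|_2^2/t^2+bh^2+o_\beta.$$
5. $\|K(Y)Z(\mathbf c')\|_2\le1-2\delta_0+o_\beta$.

*Proof.* A Lipschitz function of a standard matrix deviates from its mean by a fixed amount with probability $e^{-\Omega(n)}$. Nets of fixed mesh in dimension $O(T+r)$ have size $e^{O(T+r)}$, and $(T+r)/n\to0$ as $p_0\to0$. So we may take union bounds over such nets.

Since $\mathbb E\|Z(\mathbf c)\|\le\theta$ (Davidson and Szarek, 2001), this proves Part 1. Part 2 follows from (12), (13), Lemma 2 and $\operatorname{rank}E\le2r$.

By the same continuity, we may clip the $\sigma_i$ at a large constant that depends only on the desired accuracy. It therefore suffices to prove Parts 3–5 uniformly over all $X$ that have the singular vectors of $X_\star$ and bounded singular values.

*Step 1: Outliers.* We follow the resolvent argument of Benaych-Georges and Nadakuditi (2012). Fix $z>\theta$, with $q$ as in (7). By the Marchenko–Pastur theorem, the normalized traces of the two diagonal blocks of $(z-Z(\mathbf c)^\sharp)^{-1}$ approach

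$$m_1=\frac{1+\alpha_2/q}z,\qquad m_2=\frac{1+\alpha_1/q}z,\qquad\text{where }m_1m_2=\frac1q.$$

This is uniform in the aspect ratio, since all singular values of a standard matrix tend to $1$ when $\alpha_1\alpha_2\to0$.

Replace $(z-\ell)^{-1}$ by a bounded Lipschitz function that agrees with it near $[-\theta,\theta]$. By orthogonal invariance, the mean of the resulting matrix is block diagonal with scalar blocks. Concentration and nets now show that the compression of the resolvent to the $2r$ singular vectors of $X_\star$ is

$$\operatorname{diag}(m_1I_r,m_2I_r)+o(1)$$

in spectral norm. This is uniform in $\mathbf c$ and in $z$ in compact subsets of $(\theta,\infty)$. In the same way,

$$n^{-1}\operatorname{tr}(z-Z(\mathbf c)^\sharp)^{-2}=|S'(z)|+o(1),\qquad\langle Z(\mathbf c),X\rangle=o(1).\tag{14}$$

By Sylvester's law of inertia, the number of singular values of $Y$ above $tz$ equals the number of eigenvalues above $1$ of

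$$(z-Z(\mathbf c)^\sharp)^{-1/2}\,(X^\sharp/t)\,(z-Z(\mathbf c)^\sharp)^{-1/2}.$$

By Ostrowski's theorem on congruences, its nonzero eigenvalues are $\pm(1+o(1))\sigma_i/(t\sqrt q)$. Therefore

$$\max(\sigma_i(Y),t\theta)=t\,z(\sigma_i/t)+o(1),\qquad i\le r.\tag{15}$$

This holds for all noise levels $t\in[\nu/2,2]$.

*Step 2: Differentiation.* Let $\Omega_0=aZ(\mathbf c)+hZ(\mathbf c')$. Then $Y+s\Omega_0$ is again $X$ plus a matrix in the Gaussian span, now with noise level

$$t(s)=\sqrt{(t+sa)^2+s^2h^2}.$$

Let $f$ be one of $\eta$, $\eta_+$ and $\eta_+'\psi$, held fixed as $s$ varies, and let $\hat f(\sigma)=\int_0^\sigma f$. For $|s|\le\varpi$, the matrix $Y+s\Omega_0$ is spiked, and (15) gives

$$\rho^{-1}\sum_i\hat f(\sigma_i(Y+s\Omega_0))=\operatorname{av}\hat f\big(t(s)\,z(\sigma_i/t(s))\big)+o(1).$$

The first derivatives in $s$ of both sides are equicontinuous, and so are the second derivatives when $f=\eta_+$. On the left this is Lemma 2, after modifying $f$ outside the relevant bounded range. On the right it follows from

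$$\partial_t(tz)=S(z),\qquad\partial_t^2(tz)=\chi(z)/t,$$

which are verified in B.2. Comparing finite differences, the derivatives at $s=0$ agree up to $o(1)$. With $\xi_i^+=\eta_+(tz_i)/t$, this yields

$$\langle f(Y),\Omega_0\rangle=a\operatorname{av}f(tz_i)S(z_i)+o(1),\tag{16}$$

$$\langle\Omega_0,K\Omega_0\rangle=a^2\operatorname{av}\big[\eta_+'(tz_i)S(z_i)^2+\xi_i^+\chi(z_i)\big]+h^2\operatorname{av}\xi_i^+S(z_i)+o(1).\tag{17}$$

Taking $f=\eta$ in (16) and using (14) proves the second claim of Part 3. It also gives

$$\langle\eta(Y),X\rangle=\langle\eta(Y),Y-tZ(\mathbf c)\rangle=t^2\operatorname{av}\xi_ig(z_i)+o(1).$$

Expanding $\|\eta(Y)-X\|_2^2$ now proves the first claim.

Next, $\Omega=\Omega_0-a\psi(Y)/t$ and $K\psi(Y)=(\eta_+'\psi)(Y)$. Since $\psi(tz)/t-S(z)=u$, equations (15)–(17) give

$$\langle\Omega,K\Omega\rangle=a^2\operatorname{av}\big[\eta_+'(tz_i)u_i^2+\xi_i^+\chi(z_i)\big]+h^2\operatorname{av}\xi_i^+S(z_i)+o(1).$$

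Here $\xi_i^+=\xi_i+o_\beta$. Moreover, $\eta_+'(tz_i)=\eta'(tz_i)$ unless $z_i=\theta+o_\beta$, in which case $0\le u_i\le g(z_i)=o_\beta$. Lemma 1(3) thus proves Part 4.

*Step 3: Part 5.* For fixed parameters, $Z(\mathbf c')$ is independent of $Y$. Conditionally on $Y$, the mean of $\|KZ(\mathbf c')\|_2^2$ is $\operatorname{tr}(K^2)/m$, and $\|KZ(\mathbf c')\|_2$ is $C$-Lipschitz in $Z(\mathbf c')$.

Write $y_i=\sigma_i(Y)$. The eigenvalues of $K$ are $\eta_+'(y_i)$, the numbers $\eta_+^{[1]}(y_i,\pm y_j)$ for $i<j$, and $\eta_+(y_i)/y_i$ with multiplicity $|d_1-d_2|$. Hence

$$\operatorname{tr}K^2=\sum_{i\le r}\eta_+(y_i)^2\sum_\ell(y_i-\ell)^{-2}+O(r^2),$$

where $\ell$ runs over the $n-2r$ middle eigenvalues of $Y^\sharp$, and terms with $\eta_+(y_i)=0$ are omitted. In the remaining terms, $y_i-\ell\ge5\varpi$. Since $Y^\sharp$ is a rank-$2r$ perturbation of $tZ(\mathbf c)^\sharp$, interlacing, (14) and (15) give

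$$\operatorname{tr}(K^2)/m=\operatorname{av}(\xi_i^+)^2|S'(z_i)|+o(1).$$

If $\xi_i^+\neq0$, then $|S'(z_i)|\le S(z_i)/(z_i-\theta)\le1/\varpi$. Since $\xi_i^+-\xi_i\le4\varpi/((1-\kappa_1)\nu)$, Lemma 1(1) gives $\xi_i^+|S'(z_i)|^{1/2}\le1+o_\beta$. The conditional mean is therefore at most $1-4\delta_0+o_\beta$.

Concentration proves Part 5 on a net of the parameters $(\sigma_1,\dots,\sigma_r,t,\mathbf c,\mathbf c')$. Lemma 2 and the continuity of the kernel in $t$ extend it to all parameters. ∎

### A.4 Construction of the Valley

With high probability,

$$p\mathcal A\mathcal A^*=I+o(1),\quad|\mathcal A(H)|\le C\|H\|_+,\quad\|\mathcal A^*\mathbf z\|_{\rm top}\le C|\mathbf z|,\quad\tfrac12\le\frac{|\mathcal A(X_\star)|}{\|X_\star\|_2}\le2\tag{18}$$

for all $H$ and $\mathbf z$. The first and last statements are standard Gaussian estimates. Since $\bar rn\le2m$, the usual net argument gives $|\mathcal A(H)|\le C\|H\|_2$ for $\operatorname{rank}H\le\bar r$. The second statement follows by splitting $H$ into blocks of $\bar r$ singular values, and the third by duality.

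**Discretizing the scales.** Define

$$\Lambda(\tau)=\int_\tau^\infty\max_{i\le r}\Big|\frac{d}{ds}\arctan\frac{\sigma_i(X_\star)}s\Big|\,ds,\qquad j(\tau)=\lceil\Lambda(\tau)/\iota\rceil.$$

Then $\Lambda\le\pi r/2$, so $j(\tau)$ takes the values $1,\dots,T-1$ for some $T\le2+2r/\iota$. This bound is the reason why the condition number plays no role. Also, $\Lambda$ is $\frac12$-Lipschitz in $\log\tau$. For each index $j$, fix a scale $\tau^{(j)}$ with that index. Write $E(\tau,\mathbf c)$ for the matrix $E$ of (13) with $t=t_\tau$.

**Revealing $\mathcal A$.** Extend $\mathcal A$ to $\mathbb R\oplus\mathbb R^{d_1\times d_2}$ by $\hat{\mathcal A}(a,H)=a\mathbf u_1+\mathcal A(H)$, and identify $H$ with $(0,H)$. We construct orthonormal vectors $v_j$ in this space, orthonormal vectors $\mathbf u_j\in\mathbb R^m$, matrices $Z_j$, and unit vectors $\mathbf c_j$ supported on $\{1,\dots,j\}$.

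Start with $v_1=(1,0)$, $Z_1=-A_1$ and $\mathbf c_1=(1,0,\dots)$. Given the objects up to index $j<T$, proceed as follows.

1. Put $\hat E_j=(\nu,E(\tau^{(j)},\mathbf c_j))$. Choose a unit vector $v_{j+1}\perp v_1,\dots,v_j$ such that $\hat E_j\in\operatorname{span}(v_1,\dots,v_{j+1})$. Let $\mathbf c_{j+1}$ be the coordinate vector of $\hat E_j/\|\hat E_j\|_2$.
2. Write the component of $\hat{\mathcal A}v_{j+1}$ orthogonal to $\mathbf u_1,\dots,\mathbf u_j$ as $a_{j+1}\mathbf u_{j+1}$, with $a_{j+1}>0$.
3. On the orthogonal complement of $v_1,\dots,v_{j+1}$, let $Z_{j+1}$ agree with $-\mathcal A^*\mathbf u_{j+1}$. Give it fresh independent $\mathcal N(0,1/m)$ coordinates along $v_2,\dots,v_{j+1}$.

Each step reveals one column and one row of the unexplored block, in directions determined by what has already been revealed. By rotation invariance and induction, $Z_1,\dots,Z_T$ are independent standard matrices, and $ma_j^2\sim\chi^2_{m-j+1}$ for $j\ge2$.

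Let $U$ and $V$ have columns $\mathbf u_j$ and $v_j$, and put $\mathsf Z^*H=(\langle Z_j,H\rangle)_{j=1}^T$. Conditionally on everything revealed, $\tilde{\mathcal A}=(I-UU^*)\hat{\mathcal A}$ is a Gaussian operator with $m-T$ rows on the orthogonal complement of the $v_j$. It vanishes on their span. Moreover,

$$U^*\hat{\mathcal A}=V^*-\mathsf Z^*+\mathsf EV^*.\tag{19}$$

The triangular matrix $\mathsf E$ has entries $\langle Z_j,v_i\rangle$ for $2\le i\le j$, with $a_j-1$ added on the diagonal. These inner products are independent $\mathcal N(0,1/m)$ variables, and $T^2/m=o(1)$. So $\|\mathsf E\|=o(1)$ with high probability.

Let $Z_0$ be a further independent standard matrix, and give each $\mathbf c_j$ a zeroth coordinate equal to zero. Define

$$\bar L_\tau=X_\star+\tau E(\tau,\mathbf c_{j(\tau)}).$$

**Lemma 4.** Suppose that the conclusions of Lemma 3 hold and that $\|\mathsf E\|=o(1)$. Then $|\mathbf c_{j+1}-\mathbf c_j|=o(1)$ uniformly in $j$. For every $\tau$, with $\mathbf c=\mathbf c_{j(\tau)}$, $t=t_\tau$ and $E=E(\tau,\mathbf c)$,

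$$V\mathbf c=(\nu,E)/t+o(1),\qquad\mathcal A^*U\mathbf c=E/t-Z(\mathbf c)+o(1)\tag{20}$$

in $\|\cdot\|_2$. If (18) also holds, then

$$\hat{\mathcal A}(\nu,E)=(1-b)\,t\,U\mathbf c+o(1).\tag{21}$$

*Proof.* By (8) and Lemma 3(3), $\|(\nu,E(\tau,\mathbf c))\|_2=t_\tau+o(1)$ for every unit vector $\mathbf c$. Passing from $\tau^{(j)}$ to $\tau^{(j+1)}$ changes $t_\tau$ and $E$ by $o(1)$. If $\mathbf c$ moves along a great circle at unit speed, then (11) and Lemma 3(5) show that $E/t$ moves at speed at most $1-\delta_0$. Therefore

$$|\mathbf c_{j+2}-\mathbf c_{j+1}|\le(1-\delta_0)\,\angle(\mathbf c_{j+1},\mathbf c_j)+o(1).$$

At the scale $\tau^{(1)}$, all $\sigma_i$ are at most $\tan\iota$. There $E=o(1)$, and so $|\mathbf c_2-\mathbf c_1|=o(1)$. For chords of length at most $\delta_0$, the angle is at most $1+\delta_0/2$ times the chord. Induction now proves the first claim.

The first identity in (20) follows from $V\mathbf c_{j+1}=\hat E_j/\|\hat E_j\|_2$ and Lemma 3(2). The second then follows from (19). Finally, $\tilde{\mathcal A}\hat E_j=0$, so (19) and Lemma 3(3) give (21) at $\tau=\tau^{(j)}$. Lemma 3(2) and (18) extend it to all $\tau$. ∎

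### A.5 Proof of Theorem 4

For a given $\tau$, we divide all matrices by $\tau$ and use the notation of Lemma 4. Thus $\bar L=\eta(Y)$, and

$$\bar G:=(Y-\bar L)/\kappa=\beta\big(Z(\mathbf c)-E/t\big)\in\partial R(\bar L).$$

Let $N(H)$ be the norm of the component of $\mathcal A(H)$ orthogonal to $U\mathbf c$.

We use Gordon's inequality in the following form (Gordon, 1988; Thrampoulidis et al., 2015). If the matrix $\mathsf G$ and the vectors $\boldsymbol\gamma,\boldsymbol\gamma'$ have independent $\mathcal N(0,1)$ entries, then for every set $\mathcal K$ of pairs $(\mathbf v,\phi)$,

$$\mathbb P\big(\exists(\mathbf v,\phi)\in\mathcal K:|\mathsf G\mathbf v|<\phi\big)\le2\,\mathbb P\big(\exists(\mathbf v,\phi)\in\mathcal K:|\boldsymbol\gamma||\mathbf v|-\mathbf v^\top\boldsymbol\gamma'<\phi\big).\tag{22}$$

General sets $\mathcal K$ reduce to finite ones by exhausting a countable dense subset.

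**Lemma 5 (Curvature).** There is $c_0>0$, depending only on $\delta$ and $\kappa_1$, such that the following holds with high probability for all $\tau$. Let $\|Y'-Y\|_{\rm top}\le\sqrt\zeta$, $L'=\eta(Y')$, $G'=(Y'-L')/\kappa$ and $\|H\|_2\le2\zeta$. Put

$$D_R=R(L'+H)-R(L')-\langle G',H\rangle.$$

Then

$$\kappa D_R+\frac{N(H)^2}{2(1-b)}\ge c_0\frac{\nu^2}{t^2}\|H\|_2^2.\tag{23}$$

*Proof.* *Step 1: The measurements.* Condition on everything revealed in A.4. Let $P_{\mathbf c}$ project onto $\mathbf c^\perp$ in $\mathbb R^T$, and let $H_\perp=H-VV^*H$. Then

$$N(H)^2=|P_{\mathbf c}U^*\mathcal A(H)|^2+|\tilde{\mathcal A}H_\perp|^2.$$

A violation of (23) thus has the form $|\tilde{\mathcal A}H_\perp|<\phi$, where $\phi>0$ depends only on $(\tau,Y',H)$ and on the conditioning.

Apply (22), with $Z_0$ in the role of $\boldsymbol\gamma'$. With high probability, $|\boldsymbol\gamma|/\sqrt m=1+o(1)$ and $|V^*Z_0|=o(1)$. It therefore suffices to prove (23) under the hypotheses of Lemma 4, with $|\tilde{\mathcal A}H_\perp|$ replaced by a nonnegative number that is at least

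$$\|H_\perp\|_2-\langle Z_0,H\rangle-o(1)\|H\|_2.$$

Set

$$a=\langle V\mathbf c,H\rangle,\qquad h=\sqrt{\|H\|_2^2-a^2},\qquad\mathbf c'=\frac1h\big(\|H_\perp\|_2,\ P_{\mathbf c}V^*H\big)\in\mathbb R^{T+1}.$$

Then $\mathbf c'$ is a unit vector orthogonal to $\mathbf c$. If $h=0$, take any such vector. By Cauchy–Schwarz and (19),

$$hN(H)\ge h^2-h\langle Z(\mathbf c'),H\rangle-o(1)\|H\|_2^2.$$

Since $N^2/(2(1-b))\ge hN-(1-b)h^2/2$, we obtain

$$\frac{N(H)^2}{2(1-b)}\ge\frac{1+b}2h^2-h\langle Z(\mathbf c'),H\rangle-o(1)\|H\|_2^2.\tag{24}$$

*Step 2: The penalty.* Let

$$\Psi(Y)=\max_L\big\{\langle Y,L\rangle-\tfrac12\|L\|_2^2-\kappa R(L)\big\}.$$

Then $\nabla\Psi=\eta$, and the maximized function is $(1-\kappa)$-strongly concave. Evaluating that function at the input $Y'+\Omega$ and the point $L'+H$ gives, for every $\Omega$,

$$\begin{aligned}\kappa D_R+\tfrac12\|H\|_2^2\ge{}&\langle\Omega,H\rangle-\big[\Psi(Y'+\Omega)-\Psi(Y')-\langle L',\Omega\rangle\big]\\&+\tfrac{1-\kappa}2\big\|H-\big(\eta(Y'+\Omega)-L'\big)\big\|_2^2.\end{aligned}\tag{25}$$

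Choose $\Omega=aE/t+hZ(\mathbf c')$. Then $\|\Omega\|\le C\|H\|_2$, and by (20),

$$\langle\Omega,H\rangle=a^2+h\langle Z(\mathbf c'),H\rangle+o(1)\|H\|_2^2.$$

For $0\le s\le1$, Weyl's inequality gives

$$\sigma_{r+\bar r}(Y'+s\Omega)\le\kappa\theta-7\varpi+\sqrt\zeta+C\zeta\le\kappa\theta-4\varpi.\tag{26}$$

These matrices are therefore spiked, and they are within $o_\zeta$ of $Y$ in $\mathsf d$. By (8), (11), Lemma 2 and Lemma 3(3)–(4), the bracket in (25) is at most

$$\tfrac12\big(1-\nu^2/t^2\big)a^2+\tfrac12bh^2+o_\beta\|H\|_2^2.$$

In the same way, Lemma 3(5) gives

$$\|\eta(Y'+\Omega)-L'\|_2\le(1-\delta_0)h+C_1|a|,\qquad C_1=2/(1-\kappa_1).$$

*Step 3: Conclusion.* Add (24) and (25). The terms containing $\langle Z(\mathbf c'),H\rangle$ and $b$ cancel. The left side of (23) is thus at least

$$\frac{\nu^2}{2t^2}a^2+\frac{1-\kappa_1}2\big(\delta_0\|H\|_2-C_1|a|\big)_+^2-o_\beta\|H\|_2^2.$$

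If $|a|\ge\delta_0\|H\|_2/(2C_1)$, use the first term, and otherwise use the second. Either gives $2c_0(\nu/t)^2\|H\|_2^2$ for a suitable $c_0$. Since $\nu/t\ge\nu$, the error term is absorbed. ∎

By (18), the objective can be written as

$$F=R+\mathcal L,\qquad\mathcal L(L)=\beta\,\big|B\big(\hat{\mathcal A}(\nu,L-X)-\mathbf e/\tau\big)\big|,\qquad B=(p\mathcal A\mathcal A^*)^{-1/2}=I+o(1).$$

Both $R$ and $\mathcal L$ are $C$-Lipschitz in $\|\cdot\|_+$. On the ball $\mathcal B$, equation (21) shows that the residual $\hat{\mathcal A}(\nu,L-X)-\mathbf e/\tau$ is within $C\zeta$ of $(1-b)tU\mathbf c$. The norm of this last vector lies in $[4\delta_0\nu,1]$. Hence $\mathcal L$ is smooth on $\mathcal B$, with $\delta_0\nu\le\mathcal L\le2$. From (18), (20) and (21),

$$\|\bar G+\nabla\mathcal L(\bar L)\|_{\rm top}=o(1),\qquad\|\nabla\mathcal L(L)-\nabla\mathcal L(\bar L)\|_{\rm top}\le C\zeta\quad(L\in\mathcal B).\tag{27}$$

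**Lemma 6 (Local Convexity).** Let $L',L'+H\in\mathcal B$, and let $G'\in\partial R(L')$ satisfy $\|L'+\kappa G'-Y\|_{\rm top}\le\sqrt\zeta$. Put

$$D=F(L'+H)-F(L')-\langle G'+\nabla\mathcal L(L'),H\rangle.$$

On the events above, for a constant $c_1>0$ independent of $\zeta$,

$$D\ge\frac{c_0\nu^2}{2\kappa t^2}\|H\|_2^2\qquad\text{and}\qquad D\ge c_1\|H\|_+^2.$$

*Proof.* At the residuals that occur on $\mathcal B$, the Hessian of $\mathbf z\mapsto\beta|B\mathbf z|$ is $\beta/((1-b)t)$ times the projection orthogonal to $U\mathbf c$, up to $o_\zeta$ in operator norm. Recall that $\beta/t=1/\kappa$. Lemma 5 with $Y'=L'+\kappa G'$, together with (18), therefore gives

$$D\ge\frac{c_0\nu^2}{\kappa t^2}\|H\|_2^2-o_\zeta\|H\|_+^2.\tag{28}$$

Let $H'$ be the compression of $H$ to the orthogonal complements of the leading $r+\bar r$ left and right singular vectors of $Y'$. Let $O$ be the partial isometry in the polar decomposition of $H'$. By (26), $\eta(Y'+4\varpi O)=L'$, so $G'+4\varpi O/\kappa\in\partial R(L')$. Convexity of $\mathcal L$ and of $R+\frac12\|\cdot\|_2^2$ yields

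$$D+\tfrac12\|H\|_2^2\ge4\varpi\|H'\|_1.$$

Since $H-H'$ has rank $O(\bar r)$, we have $\|H\|_+\le C\|H\|_2+\|H'\|_1$. Using also $\|H\|_+\le1$, we get

$$\|H\|_+^2\le C\|H\|_2^2+CD.$$

Inserting this into (28) proves the first claim. The second then follows from the last display. ∎

*Proof of Theorem 4.* Set $\Delta=c_1\zeta^2/10$. The rank and error bounds for $\bar L_\tau$ follow from Lemma 3 and (8). Part (e) was shown above.

**(a)** Lemma 6 at $(\bar L,\bar G)$ and (27) give

$$F(L)\ge F(\bar L)+c_1\|L-\bar L\|_+^2-o(1)\quad\text{on }\mathcal B.$$

Both claims follow.

**(b)** Suppose that $\|G'+\nabla\mathcal L(L')\|_2\le\Delta$ for some $G'\in\partial R(L')$. By (27), $\|L'+\kappa G'-Y\|_{\rm top}\le C\zeta\le\sqrt\zeta$. Apply Lemma 6 with $L'+H$ a minimizer of $F$ on $\mathcal B$. This gives $f_\tau\ge F(L')-2\zeta\Delta$.

**(c)** For small $\vartheta$, we have $|j(\tau)-j(\tau')|\le1$. Lemma 4 and Lemma 3(2) then give $\|\bar L_\tau-\bar L_{\tau'}\|_+=o(1)\tau$.

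**(d)** By (18), $\|X\|_2\le4/C_\star$. Since $\eta(tZ(\mathbf c))=0$ and $\eta$ is Lipschitz, $\|\bar L\|_+\le C\|X\|_2=o(1)$. Now use (a) and the Lipschitz continuity of $F$.

**(f)** By (9), $\nu^2/t^2\ge\delta_0$ and $\kappa\le2\nu/\sqrt{\delta_0}$. Since $c_0$ does not depend on $\nu$, the first coefficient in Lemma 6 is at least one for small $\nu$. Argue as in (a). ∎

### A.6 Proofs of Theorems 1–3

We work on the event of Theorem 4 and (18). Constants may now also depend on $\zeta$. Put

$$\mathcal U_k=R(L^{(k)}/\tau_k)+\frac\lambda{\tau_k}\|X^{(k)}-L^{(k)}\|_2\ \ge\ F_{\tau_k}(L^{(k)}).$$

We prove by induction that

$$L^{(k)}\in\mathcal B_{\tau_k}\qquad\text{and}\qquad\mathcal U_k\le f_{\tau_k}+\Delta.\tag{29}$$

For $k=0$ this is Theorem 4(d). Assume (29) and rescale so that $\tau_k=1$. We drop the index $k$ and write $\vartheta_k=1-\tau_{k+1}\le\vartheta$.

*Step 1: The smoothing parameter.* We have $F(L)\le\mathcal U_k\le F(L)+\Delta$. By Theorem 4(e), $\lambda^2\varepsilon=\lambda\|X-L\|_2\in[\Delta,3]$. Hence

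$$cp\le\varepsilon\le Cp\le\tfrac12,$$

and the next iteration is well defined. Also $\|X-X_\star\|_2\le3/\lambda+\zeta+1\le2$. This is the error bound of Theorem 2, so it remains to propagate (29).

Define

$$\mathcal E(\tilde X,\tilde L)=R(\tilde L)+\frac{\|\tilde X-\tilde L\|_2^2}{2\varepsilon}+\frac{\lambda^2\varepsilon}2\ \ge\ R(\tilde L)+\lambda\|\tilde X-\tilde L\|_2.$$

By the choice of $\varepsilon$, we have $\mathcal E(X,L)=\mathcal U_k$. Set

$$L'=\eta_\varepsilon(X),\qquad G=\frac{X-L'}\varepsilon,\qquad\mathcal E'=\mathcal E(X,L'),\qquad\Theta=\varepsilon(\|G\|_2-\lambda)^2.$$

Then $G=\nabla\mathcal J(X)\in\partial R(L')$ and $\|G\|_2^2\le\theta^2d/\rho\le4/p$. The function $\mathcal E(X,\cdot)$ is $1/(2\varepsilon)$-strongly convex, and $\|L-L'\|_2\ge\varepsilon\big|\|G\|_2-\lambda\big|$. Therefore

$$\mathcal E'\le\mathcal U_k-\Theta/4.\tag{30}$$

*Step 2: The iterate stays in the valley.* We have $\mathcal C_{\tau_{k+1}}=\mathcal C_1+D_k$ for a matrix $D_k$ with $\|D_k\|_2\le2\sqrt p\,\vartheta_k$. Testing the least squares problem with $X+H+D_k$ gives

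$$Q(X^{(k+1)}\mid X)\le\mathcal J(X)-\mathcal G+C\vartheta_k,\qquad\mathcal G:=\max_{H\in\ker\mathcal A}\big\{-\langle G,H\rangle-\langle H,W(H)\rangle\big\}\ge0.$$

Join $L$ to $L'$ by a segment. Continue along $\eta_\varepsilon(X_s)$, where $X_s$ runs through the segment from $X$ to $X^{(k+1)}$. This continuous path ends at $L^{(k+1)}$.

On the first part, $F\le\mathcal E(X,\cdot)\le\mathcal U_k$ by convexity. On the second part, majorization and convexity of $Q$ give

$$F(\eta_\varepsilon(X_s))\le Q(X_s\mid X)+\lambda^2\varepsilon/2+\lambda\|D_k\|_2\le\mathcal U_k+C\vartheta_k.$$

So $F<f+2\Delta$ along the whole path. By Theorem 4(a), the path stays in $\mathcal B^{1/2}$. In particular $L'\in\mathcal B$, and $L^{(k+1)}\in\mathcal B_{\tau_{k+1}}$ by Theorem 4(c).

*Step 3: Changing the scale.* Every element of $\mathcal B$ is within $\|\cdot\|_1$-distance $\zeta$ of a matrix of rank at most $r$. Since $\xi\varphi'(\xi)\le\min(1,\theta\xi)$, passing to $\tau_{k+1}$ increases the penalty of $L^{(k+1)}$ by at most $C\vartheta_k$. By Step 2 and Theorem 4(e), $\lambda\|X^{(k+1)}-L^{(k+1)}\|_2\le3$, so the second term of $\mathcal U_{k+1}$ also increases by at most $C\vartheta_k$.

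By Theorem 4(a) and (c), a minimizer defining $f_{\tau_{k+1}}$ lies in $\mathcal B$. Hence $f\le f_{\tau_{k+1}}+\lambda\|D_k\|_2$. Altogether,

$$\mathcal U_{k+1}-f_{\tau_{k+1}}\le\mathcal E'-f-\mathcal G+C\vartheta_k.\tag{31}$$

If $\mathcal E'\le f+\Delta/2$, the induction step is complete. Otherwise, by (30), it suffices to show that

$$\mathcal G+\Theta/4\ge C\vartheta_k.\tag{32}$$

From now on, assume $\mathcal E'>f+\Delta/2$.

*Proof of Theorems 1 and 2.* Let $P$ project onto $(\ker\mathcal A)^\perp$, and let $P^\perp=I-P$. The projection of $L'$ onto $\mathcal C_1$ is $L'+\varepsilon PG$, and $PG\ne0$ by Theorem 4(e). Hence $G-\lambda PG/\|PG\|_2\in\partial F(L')$. Its norm $\Gamma$ satisfies

$$\Gamma^2=\|P^\perp G\|_2^2+(\|PG\|_2-\lambda)^2\le3\|P^\perp G\|_2^2+2\Theta/\varepsilon,\qquad\mathcal E'=F(L')+\varepsilon\Gamma^2/2.$$

If $\Gamma\le\Delta$, Theorem 4(b) would give $\mathcal E'\le f+\Delta/2$. So $\Gamma>\Delta$.

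The choice $H=-\varepsilon P^\perp G/2$ and the bound $W\preceq\varepsilon^{-1}\mathrm{Id}$ give $\mathcal G\ge\varepsilon\|P^\perp G\|_2^2/4$. Thus

$$\mathcal G+\Theta/4\ge\varepsilon\Gamma^2/12\ge cp.$$

Since $\vartheta_k\le\vartheta p$, this proves (32) for small $\vartheta$, and with it Theorem 2. Theorem 1 follows from $|\mathbf y|\le2\|X_\star\|_2$. ∎

*Proof of Theorem 3.* Now $\sigma_r(X_\star)\ge C_\star\sqrt\rho$, and we must show that $\mathcal G+\Theta/4\ge c$. By Weyl's inequality, the $r$-th singular values of $\bar L$ and $L'$, and hence of $X$, are at least $C_\star\sqrt\rho/2$.

Let $P_U^\perp$ and $P_V^\perp$ project onto the complements of the leading $r$ left and right singular vectors of $X$. Put $\Pi^\perp(Z)=P_U^\perp ZP_V^\perp$ and $\Pi=I-\Pi^\perp$. The Eckart–Young theorem gives $\|\Pi^\perp L'\|_j\le\|L'-\bar L\|_j$ for $j=1,2$. Moreover,

$$\Pi^\perp\bar L=P_U^\perp(\bar L-\Pi L')\,\bar L^\dagger\,(\bar L-\Pi L')P_V^\perp.$$

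Therefore $\|\Pi^\perp\bar L\|_*\le C\sqrt\rho/C_\star$, and so $\|\Pi^\perp\bar L\|_+=o(1)$.

Let $\tilde X$ be the projection of $\Pi\bar L$ onto $\mathcal C_1$, and take

$$H=\tilde X-X=\Pi(\bar L-L')-\Pi^\perp L'+(\tilde X-\Pi\bar L)-\varepsilon G\ \in\ \ker\mathcal A.$$

Each of the four terms has a bounded quadratic form under $W$:

- For the first, the entries of (4) with $\min(i,j)\le r$ are at most one.
- For the second, the form is at most $\theta\|\Pi^\perp L'\|_1$.
- The last two have norm at most $C\sqrt p$, and $W\preceq(C/p)\,\mathrm{Id}$.

Hence $\langle H,W(H)\rangle\le C$.

We next bound $\langle G,H\rangle$. Since $\varphi'(\xi)\le1/\xi$, we have $\langle G,\Pi(\bar L-L')\rangle=o(1)$. For the same reason, Mirsky's inequality gives $R(\Pi L')=R(\bar L)+o(1)$. The inequality $\xi\varphi'(\xi)\ge\varphi(\xi)-\xi^2/2$ then yields

$$-\langle G,\Pi^\perp L'\rangle\le R(\bar L)-R(L')+\tfrac12\|L'-\bar L\|_2^2+o(1).$$

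The last two terms of $H$ contribute at most

$$\|G\|_2\big(\|\tilde X-\Pi\bar L\|_2-\varepsilon\|G\|_2\big)\le\mathcal L(\bar L)-\lambda\varepsilon\|G\|_2+C\sqrt\Theta+o(1).$$

Now use $\mathcal E'=R(L')+\lambda\varepsilon\|G\|_2+\Theta/2$ and $\Theta\le C$, followed by Theorem 4(a) and (f):

$$\begin{aligned}\langle G,H\rangle&\le F(\bar L)-\mathcal E'+\tfrac12\|L'-\bar L\|_2^2+C\sqrt\Theta+o(1)\\&\le-\tfrac12(\mathcal E'-f)+\tfrac\Delta{50}+C\sqrt\Theta+o(1)\ \le\ -\tfrac\Delta5+C\sqrt\Theta.\end{aligned}$$

So either $\Theta\ge c$ or $\langle G,H\rangle\le-\Delta/10$. In the second case, a small constant multiple of $H$ shows that $\mathcal G\ge c$. Thus (32) holds for all $\vartheta_k\le\vartheta$. ∎

## B Complementary Proofs

### B.1 Proof of Proposition 1

All four cores have entries in $(0,1/\varepsilon]$.

The function $\tilde j(x)=j(\sqrt x)$ has the nonincreasing derivative $w(\sqrt x)/2$. Hence $M\mapsto\operatorname{tr}\tilde j(M)$ is concave on positive semidefinite matrices. Its tangent inequality at $XX^\top$, evaluated at $ZZ^\top$, is the left-sided majorization. Transposition and averaging give the next two cases.

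For (4), let $j_{\rm H}$ be the Huber function with parameter $\varepsilon'=\varepsilon\theta$, so that $j_{\rm H}'(\sigma)=\min(\sigma/\varepsilon',1)$. Put $\mathcal H=\sum_ij_{\rm H}(\sigma_i)$. Theorem 1 of Kümmerle, Masak and Stöger (2026) states that $\mathcal H$ is globally majorized by its quadratic model at $X$ with core

$$2/\big(\max(\sigma_i,\varepsilon')+\max(\sigma_j,\varepsilon')\big).$$

The derivative of $\theta j_{\rm H}-j$ vanishes on $[0,\varepsilon']$ and increases afterwards. So $\theta\mathcal H/\rho-\mathcal J$ is convex and lies above its tangent at $X$. Subtracting this tangent from the quadratic majorizer of $\theta\mathcal H/\rho$ proves the claim. ∎

### B.2 Proof of Lemma 1

**Identities.** For $q>\sqrt\omega$, direct computation from (7) gives

$$xz'(x)=g,\qquad gS=1-\frac{2\omega}q-\frac{1-4\omega}{z^2},\qquad\mathfrak e=1-\frac\omega q-\frac{1-4\omega}{z^2},$$

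$$-gS'=\frac{4\omega/q+gS}z=\chi.$$

Consequently,

$$0\le g^2|S'|=g\chi\le gS\le\mathfrak e\le1.\tag{33}$$

For $q\le\sqrt\omega$, we have $\mathfrak e=q\le1$. The function $g\chi$ is nondecreasing, because

$$q\frac{d(g\chi)}{dq}=\frac{2\omega}q\Big(1-\frac{1-4\omega}{z^4}\Big)+\frac{2(1-4\omega)g^2}{z^4}\ge0.\tag{34}$$

At fixed $\sigma$ we have $t\partial_tz=-g$. Hence

$$\partial_t(tz)=S,\qquad\partial_t^2(tz)=\chi/t,\qquad\partial_t(tg)=-\chi.$$

Finally, $z\sqrt{g^2+4\alpha_1}=z^2+\alpha_1-\alpha_2$, and symmetrically for $\alpha_2$. Adding the two identities gives

$$\varphi'(g(z))=S(z).$$

**Parts 1 and 2.** If $tz\le\kappa\theta$, then $\xi=0$ and $\theta\le z\le\theta/\beta$. So $u=g(z)=o_\beta$ and $\mathfrak m=\sigma^2$, and all three parts hold.

Otherwise, define $\hat z>\theta$ by $g(\hat z)=t\xi$. The equation defining $\eta$ becomes

$$z_1:=\beta z=g(\hat z)/\kappa+S(\hat z).$$

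It follows that

$$\hat z<z_1\le\hat z/\kappa,\qquad u=S(\hat z)/\beta-S(z)\ge0.$$

Together with (33), this proves Part 1.

The function $S$ is bounded, vanishes at infinity, and is uniformly continuous in $\log z$, all uniformly in $\alpha_1$. Thus $u\to0$ uniformly as $\beta,\kappa\to1$. Also $\hat z\ge tz\ge\sigma$, so $u\to0$ uniformly as $\sigma\to\infty$. Since $\mathfrak e\le1$, this proves Part 2.

**Part 3.** Differentiating $t\xi+(t/\beta)\varphi'(t\xi)=tz$ gives $\partial_t(t\xi)=-\eta'u$. Since

$$\mathfrak m=\sigma^2-2(t\xi)(tg)+(t\xi)^2,$$

the stated formula for $\partial_t\mathfrak m$ follows.

For the inequality, put $u_1=S(\hat z)-S(z_1)$. Then $u=u_1+o_\beta$ and $\chi(z)=\chi(z_1)+o_\beta$. Moreover,

$$0\le\eta'-1\le\frac\kappa{1-\kappa}=\frac{g(\hat z)}{z_1-\hat z}.$$

By Cauchy–Schwarz and (34),

$$(\eta'-1)u_1\le g(\hat z)\int\frac{d\mu(\ell)}{(\hat z-\ell)(z_1-\ell)}\le g(\hat z)\sqrt{S'(\hat z)S'(z_1)}\le g(z_1)|S'(z_1)|=\chi(z_1).$$

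Using (33), we conclude that

$$\eta'u^2+\xi\chi\le u^2+(u+\xi)\chi+o_\beta=u^2+g\chi+o_\beta\le u^2+\mathfrak e+o_\beta.\qquad∎$$
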